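# Locally Covert Goldreich-Levin from Pairwise Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner with $k$ oracles for a function $f$ is *locally covert* if the joint view of any $k-1$ oracles can be generated from random examples of $f$. Holmgren and Jawale [HJ23] proved that, for every constant $k$, such a learner can find all heavy Fourier coefficients of $f$ in polynomial time. Their proof searches through affine subspaces, guided by estimates of Fourier weight.

We give a shorter, self-contained proof with no such search. We secret-share each query of Rackoff's algorithm, multiply the answers, and take a majority vote over independent runs. The analysis uses Chebyshev's inequality once and Parseval's identity once, and it is the same for odd and even $k$. Covertness is perfect, and the output list has at most $2/\tau^2$ elements at threshold $\tau$.

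## 1 Introduction

Suppose that a researcher pays several laboratories to evaluate an unknown function $f$ at points of her choice. Well-chosen points can make $f$ much easier to learn than random ones, and she would like to keep this benefit to herself, even if all but one of the laboratories pool their records. For the basic task of finding the parities that correlate with $f$, her problem is the following.

> *Can the heavy Fourier coefficients of $f$ be found efficiently with $k$ oracles, in such a way that any $k-1$ of the oracles see only independent random examples?*

Without the secrecy requirement, this is the problem solved by Goldreich and Levin [GL89].

**Earlier Work on Covert Learning.** Three results form the background to this paper.

1. Ishai, Kushilevitz, Ostrovsky, and Sahai [IKOS19] introduced questions of this kind. They showed how to learn $O(\log n)$-juntas covertly with two oracles that do not collude.

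2. Canetti and Karchmer [CK21] defined covertness by simulation. With a single oracle, and assuming sub-exponential hardness of LPN, they covertly find the heavy coefficients of degree $O(\log n)$.

3. Holmgren and Jawale [HJ23, Theorem 5.1] answered the question above affirmatively for every constant $k$. Theirs is the only earlier proof known to us. They compute the Fourier transform of an affine subspace $A$ and prove a many-function version of Plancherel's identity. These yield a covert estimator for $\sum_{\gamma\in A}\hat f(\gamma)^k$, which drives a search that repeatedly splits and discards subspaces. The search needs nonnegative summands, so odd $k$ is reduced to even $k$. It also needs a bound on the number of surviving subspaces, and dummy queries to conceal that number.

### 1.1 Our Contribution

We reprove the theorem of [HJ23] in full (Theorem 5.1), starting from the elementary Goldreich-Levin algorithm attributed to Rackoff (see [Bel99, Tre04]). Holmgren and Jawale set that algorithm aside because its queries have too little entropy to be covert. This is true of the queries themselves, but the missing entropy can be added at no cost to the analysis. Rackoff's argument needs only *pairwise independent* uniform points, and splitting such points into random additive shares gives pairwise independent uniform $k$-tuples. On a uniform tuple, a product with one factor per share has an expectation that simply factors.

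We therefore estimate each $\hat f(\gamma)^k$ directly, and never a sum of such terms. This removes the subspace transform, the generalized Plancherel identity, and the search with its invariant. Different coefficients cannot cancel, so the parity of $k$ is irrelevant. No intermediate list influences the queries, so there are no dummy queries.

The proof gives list size $2/\tau^2$, where [HJ23] states $O(1/\tau^k)$. It is not meant as a gain in speed: we make $O\big(n^2\tau^{-2k}(n+\log\frac1\delta)\big)$ queries per oracle, whereas their query count is nearly linear in $n$. Both are within the theorem's polynomial bound.

**Origins of the Ingredients.** Sending additive shares to the oracles and multiplying the answers is taken from [HJ23]. Sharing a query in this way is older, and is familiar from private information retrieval [CGKS98]. The points $Ru+e_i$ below and the enumeration of the possible values of $R^{\top}\gamma$ are Rackoff's, building on the pairwise independent sampling of [ACGS88]. We write them in the matrix form of Levin [Lev93]. Amplification by majority is standard. Our contribution is to observe that these pieces fit together, and that the vote which reduces the error also bounds the list size.

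## 2 The Model

We use the definitions of [HJ23]. A learner has $k$ oracles, each of which computes the same function $f$. A *random example* is a pair $(x,f(x))$ with $x$ uniform.

**Definition 2.1** (Views). The *transcript* of an oracle is the ordered list of the queries it receives, each paired with its answer. The *view* of a coalition $C\subseteq[k]$ is the tuple of transcripts of the oracles in $C$.

**Definition 2.2** (Local Covertness). A learner is *perfectly $(k-1)$-out-of-$k$ covert modulo* a list of parameters if there is an efficient simulator with the following property. For every $f$, every input to the learner, and every $C\subsetneq[k]$, the simulator samples the view of $C$ exactly, given only $C$, the listed parameters, and independent random examples.

In particular, it suffices that the listed parameters fix the number of queries to each oracle, and that the queries received by any $C\subsetneq[k]$ are jointly uniform. The simulator then outputs that many random examples for each oracle in $C$.

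Throughout, $k\ge2$ is a constant. Oracle answers are real numbers, and running times count arithmetic operations on them.

## 3 Fourier Preliminaries

For $\gamma\in\mathbb F_2^n$ and $f:\mathbb F_2^n\to\mathbb R$, write
$$\chi_\gamma(x)=(-1)^{\gamma\cdot x},\qquad \hat f(\gamma)=\mathop{\mathbb E}_{x\leftarrow\mathbb F_2^n}\big[f(x)\chi_\gamma(x)\big].$$
Note that $\chi_\gamma(x+y)=\chi_\gamma(x)\chi_\gamma(y)$. The $2^n$ functions $\chi_\gamma$ are orthonormal and hence form a basis. This gives the only Fourier-analytic fact we need.

**Fact 3.1** (Parseval; see [O'D14, Chapter 1]). $\sum_\gamma\hat f(\gamma)^2=\mathbb E_x[f(x)^2]$.

We denote the standard basis of $\mathbb F_2^n$ by $e_1,\dots,e_n$.

## 4 Covertly Estimating Individual Coefficients

Let $f:\mathbb F_2^n\to[-1,1]$, let $\ell\ge1$ be an integer, and put $m=2^\ell-1$. One *round* consists of three steps.

1. Sample a uniform matrix $R\in\mathbb F_2^{n\times\ell}$.

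2. For each $i\in[n]$ and each nonzero $u\in\mathbb F_2^\ell$, use fresh randomness to sample *shares* $x_1,\dots,x_k\in\mathbb F_2^n$ uniformly subject to
$$x_1+\dots+x_k=Ru+e_i.$$
Send $x_j$ to oracle $j$ for each $j\in[k]$, and record $y_{i,u}=f(x_1)\cdots f(x_k)$.

3. For each $i\in[n]$ and $b\in\mathbb F_2^\ell$, compute
$$B_i(b)=\frac1m\sum_{u\ne0}y_{i,u}\,(-1)^{b\cdot u}.$$

This small table defines $n$ *estimates* for each of the $2^n$ vectors $\gamma$, namely
$$A_i(\gamma):=(-1)^{\gamma_i}B_i(R^\top\gamma)=\frac1m\sum_{u\neq0}y_{i,u}\,\chi_\gamma(Ru+e_i),\qquad i\in[n].\tag{1}$$

**Proposition 4.1.** *For every $\gamma\in\mathbb F_2^n$, $i\in[n]$, and $\epsilon>0$,*
$$\Pr\Big[\big|A_i(\gamma)-\hat f(\gamma)^k\big|\ge\epsilon\Big]\le\frac1{m\epsilon^2}.$$
*Moreover, the queries that any $k-1$ oracles receive during a round are jointly uniform.*

*Proof.* If $x_1,\dots,x_k$ are the shares of $Ru+e_i$, then the summand of (1) indexed by $u$ equals
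$$\prod_{j=1}^k f(x_j)\chi_\gamma(x_j).$$
Since $u\ne0$, the point $Ru+e_i$ is uniform, so its $k$ shares are independent and uniform. The summand thus has mean $\hat f(\gamma)^k$. It lies in $[-1,1]$, so its variance is at most $1$.

Distinct nonzero vectors $u,v\in\mathbb F_2^\ell$ are linearly independent, so the random points $Ru+e_i$ and $Rv+e_i$ are independent. They are shared using separate randomness, so the summands are pairwise independent. Hence $A_i(\gamma)$ has variance at most $1/m$, and Chebyshev's inequality gives the bound.

For the second claim, condition on $R$. The $nm$ tuples of shares are now independent. Within each tuple any $k-1$ shares are jointly uniform, because every choice of them extends in exactly one way to a tuple with the prescribed sum. ∎

## 5 The Covert Goldreich-Levin Theorem

By (1), the requirement that the $n$ estimates for $\gamma$ have a given common sign determines all of $\gamma$ from the short string $R^\top\gamma$. This is what allows us to list the heavy coefficients efficiently.

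**Theorem 5.1** (Locally Covert Goldreich-Levin; cf. [HJ23, Theorem 5.1]). *Fix an integer $k\ge2$. There is an explicit algorithm whose inputs are*

- *a dimension $n\in\mathbb Z^+$,*
- *a threshold $0<\tau\le1$,*
- *an error probability $\delta>0$, and*
- *$k$ oracles for one function $f:\mathbb F_2^n\to[-1,1]$,*

*and which has the following properties. It takes time $\mathsf{poly}(n,\log\frac1\delta,\frac1{\tau^k})$ and returns a set $S\subseteq\mathbb F_2^n$ with $|S|\le2/\tau^2\le 2/\tau^k$. With probability at least $1-\delta$, every $\gamma$ with $|\hat f(\gamma)|\ge\tau$ belongs to $S$. The algorithm is non-adaptive and perfectly $(k-1)$-out-of-$k$ covert modulo $(n,\tau,\delta)$.*

*Proof.* We may assume $\delta<1$. Let $\epsilon=\tau^k/4$, take the least $\ell$ for which $m=2^\ell-1\ge16n/\epsilon^2$, and run $T=n+\lceil\log_2(1/\delta)\rceil$ independent rounds. A round *accepts* $\gamma$ if its estimates $A_1(\gamma),\dots,A_n(\gamma)$ are all at least $3\epsilon$ or all at most $-3\epsilon$. Let $S$ consist of the vectors accepted by more than half of the rounds. Output $S$, replacing it by $\emptyset$ if it has more than $2/\tau^2$ elements.

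*Covertness.* Every oracle receives exactly $Tnm$ queries, chosen without looking at any answers. By Proposition 4.1 and the independence of the rounds, the queries to any $k-1$ oracles are jointly uniform. The simulator outputs $Tnm$ random examples per oracle.

*Running time.* Suppose that a round accepts $\gamma$. Let $b=R^\top\gamma$, and let $\sigma\in\{-1,1\}$ be the common sign of the estimates. By (1),
$$(-1)^{\gamma_i}=\sigma\cdot\operatorname{sign}B_i(b)\qquad\text{for all }i\in[n].$$
So we can list all accepted vectors by forming one candidate for each pair $(b,\sigma)$ and testing it. There are $2^{\ell+1}=O(n/\tau^{2k})$ pairs. Computing the tables, forming the $T$ lists, and counting votes therefore takes time polynomial in $n$, $m$, and $T$, as required.

*Correctness.* Call a round *good for $\gamma$* if $|A_i(\gamma)-\hat f(\gamma)^k|<\epsilon$ for every $i$, and *bad* otherwise. By Proposition 4.1, a round is bad for a given $\gamma$ with probability at most $n/(m\epsilon^2)\le1/16$. Take a union bound over all $\gamma$ and all sets of at least $T/2$ rounds. Except with probability
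$$2^n\cdot2^T\cdot16^{-T/2}=2^{n-T}\le\delta,$$
every $\gamma$ has a strict majority of good rounds. Assume that this happens.

- If $|\hat f(\gamma)|\ge\tau$, then $|\hat f(\gamma)^k|\ge4\epsilon$. Every good round accepts $\gamma$, so $\gamma\in S$.
- If $|\hat f(\gamma)|\le\tau/\sqrt2$, then $|\hat f(\gamma)^k|\le2\epsilon$ because $k\ge2$. No good round accepts $\gamma$, so $\gamma\notin S$.

Thus $S$ contains all the required vectors, and each of its members has $\hat f(\gamma)^2>\tau^2/2$. Parseval's identity gives $|S|\le2/\tau^2$, so $S$ is output unchanged. ∎

## A Agnostic Learning of Fourier-Sparse Functions

The learning result of [HJ23] follows from Theorem 5.1 by the standard argument [KM93; HJ23, Appendix A], which we include to keep the paper self-contained. Call a function *$t$-sparse* if it is a linear combination of at most $t$ of the $\chi_\gamma$, and write $\|g\|^2=\mathbb E_x[g(x)^2]$.

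**Corollary A.1.** *Fix $k\ge2$. Given $n,t\in\mathbb Z^+$, $\epsilon,\delta\in(0,1)$, and $k$ oracles for $f:\mathbb F_2^n\to[-1,1]$, one can compute a $t$-sparse function $h$ in time $\mathsf{poly}(n,\log\frac1\delta,(t/\epsilon)^k)$ such that, with probability at least $1-\delta$,*
$$\|f-h\|^2\le\|f-p\|^2+\epsilon\quad\text{for every $t$-sparse }p.$$
*The algorithm is perfectly $(k-1)$-out-of-$k$ covert modulo $(n,t,\epsilon,\delta)$.*

*Proof.* Obtain $S$ from Theorem 5.1 with threshold $\tau=\epsilon/(5t)$ and error probability $\delta/2$. Send $N=\lceil2\tau^{-2}\ln(8/(\delta\tau^2))\rceil$ further independent uniform queries to the first oracle; this preserves covertness. For $\gamma\in S$, let $c_\gamma$ be the average of $f\chi_\gamma$ on these points, and set $c_\gamma=0$ for $\gamma\notin S$. Let $P$ consist of the $\min(t,|S|)$ elements of $S$ with the largest $|c_\gamma|$. Output $h=\sum_{\gamma\in P}c_\gamma\chi_\gamma$.

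By Hoeffding's inequality, each of the at most $2/\tau^2$ averages errs by more than $\tau$ with probability at most $2e^{-N\tau^2/2}\le\delta\tau^2/4$. So with probability at least $1-\delta$, we have $|c_\gamma-\hat f(\gamma)|\le\tau$ for every $\gamma\in\mathbb F_2^n$, and hence also $|c_\gamma^2-\hat f(\gamma)^2|\le2\tau$. If $p$ has Fourier support $Q$ with $|Q|\le t$, then Parseval's identity gives
$$
\begin{aligned}
\|f-h\|^2-\|f-p\|^2
&\le\sum_{\gamma\in P}\big(c_\gamma-\hat f(\gamma)\big)^2+\sum_{\gamma\in Q}\hat f(\gamma)^2-\sum_{\gamma\in P}\hat f(\gamma)^2\\
&\le t\tau^2+4t\tau+\Big(\sum_{\gamma\in Q}c_\gamma^2-\sum_{\gamma\in P}c_\gamma^2\Big).
\end{aligned}
$$
The last term is at most $0$ by the choice of $P$, so the total is at most $5t\tau=\epsilon$. ∎
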